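# How Often Is a Wasserstein Robustness Certificate Tight? Sharp Rates and a Phase Transition at $r=3/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case loss of a ReLU network over a Wasserstein ball lies between two affine functions of the radius. Their slopes are the growth rate $l$ along unbounded activation cells and the Lipschitz constant $L$. Le et al. (2025) gave a sufficient condition for $l=L$ and exhibited a small network where equality holds. We measure the set of such networks, for one hidden layer of $m$ Gaussian neurons on $\mathbb R^n$ and an $\ell_r$ ground cost. For fixed $n\ge2$, its probability is $m^{-\Theta(1)}$ when $r\le3/2$ or $r=\infty$, and stretched-exponentially small for every other $r$. For $2\le r<\infty$ it is $\exp(-\Theta(m^{(n-1)/(2n-1)}))$. For the Euclidean cost in high dimension, the exponent becomes $\sqrt{mn}$ up to logarithms. Tight certificates are therefore rare, yet convexity accounts for only an exponentially small fraction of them.

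## 1 Introduction

Wasserstein distributionally robust optimization (WDRO) is often made tractable by replacing the worst-case loss with a Lipschitz penalty. For convex losses nothing is lost (Mohajerin Esfahani & Kuhn, 2018; Cranko et al., 2021). Le et al. (2025) showed that the replacement can also be exact for ReLU networks, roughly when the steepest activation cell extends to infinity in its own direction of steepest ascent. Their example has two inputs, two classes and eight hidden neurons. It leaves open whether tightness survives as the width grows, whether it depends on the threat norm, and whether it is substantially more general than convexity. Our contributions are as follows.

1. In fixed dimension, we find a phase transition in the probability of tightness at $r=3/2$. We determine the logarithm of this probability up to constants for every $r$ without biases, and for every $r\notin(3/2,2)$ with Gaussian biases (Theorem 3.1). The upper bound extends to approximate tightness (Corollary 3.2).

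2. For the Euclidean cost in growing dimension, we show that the probability is $\exp(-\widetilde\Theta(\sqrt{mn}))$ (Theorem 3.3). The convex theory gives only the lower bound $2^{1-m}$, which is exact when $m\le n$.

3. We construct large families of tight nonconvex networks (Section 4). The construction gives the lower bounds in both theorems.

## 2 Preliminaries

**Notations.** The norms $\|\cdot\|_r$ and $\|\cdot\|_s$ are dual, $|\cdot|$ is Euclidean, and matrices carry the spectral norm. We write $z=(z_1,z_\perp)$ and $k=n-1$. The *cost* of an event is minus the logarithm of its probability. Positive constants $c,C$ may change from line to line. They may depend on $n$ and $r$ unless called absolute.

**Random Networks.** A binary classifier with logits $(-f/2,f/2)$ is described by its margin $f$. We take
$$f(x)=\sum_{i=1}^m a_i[w_i\cdot x+b_i]_+,\qquad f_0(x)=\lim_{t\to\infty}\frac{f(tx)}t=\sum_{i=1}^m a_i[w_i\cdot x]_+ .$$
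The $a_i\in\mathbb R$ and $w_i\in\mathbb R^n$ are independent standard Gaussians. The biases are either all zero or independent standard Gaussians. Rescaling any of the three families does not affect the ratio $l/L$ defined below.

**Lipschitz Certificate.** Put
$$L=\operatorname*{ess\,sup}_x\|\nabla f(x)\|_s,\qquad l=\max_{\|u\|_r=1}|f_0(u)| .$$
The limit $f_0$ is $L$-Lipschitz, so $l\le L$. If $u$ lies in the recession cone of a cell, the slope of $f$ along $u$ in that cell is $f_0(u)$. Hence $l$ is the lower slope in Theorem 3.1 of Le et al. (2025). For $r=2$, $L$ is their upper slope. For other $r$ we use the exact Lipschitz constant in place of their operator-norm expression.

Let $\mathcal R(\epsilon)$ be the worst-case cross-entropy or margin loss over the label-preserving 1-Wasserstein ball of radius $\epsilon$, centered at a sample containing both labels. Their argument gives
$$\mathcal R(0)+l\epsilon\le\mathcal R(\epsilon)\le\mathcal R(0)+L\epsilon .$$
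Since $f-f_0$ is bounded, also $\mathcal R(\epsilon)\le l\epsilon+O(1)$. The certificate is therefore exact at all radii if and only if $l=L$. We call such a network *tight* and write $P=\Pr(l=L)$.

## 3 The Probability of a Tight Certificate

We begin with what convexity gives.

*Remark.* Always $P\ge2^{1-m}$, with equality if $m\le n$. Indeed, let $G_S=\sum_{i\in S}a_iw_i$. If all $a_i>0$, then $f_0(u)=\max_S G_S\cdot u$, so $l=\max_S\|G_S\|_s\ge L$. The case of negative weights is symmetric. If $m\le n$, every $G_S$ is a gradient of $f$. Suppose $f_0(u)=L$ with $\|u\|_r=1$. Then $\sum_i a_i[w_i\cdot u]_+\ge\sum_i[a_iw_i\cdot u]_+$, so $w_i\cdot u=0$ whenever $a_i<0$. Any such $i$ yields two different sets $S$ with $\|G_S\|_s=L$, which has probability zero.

### 3.1 Fixed Input Dimension

Let $q=\min\{r,2\}$ for $3/2<r<\infty$, and $q=3/2$ otherwise. Define
$$q'=\frac q{q-1},\qquad \nu=2q-3\in[0,1],\qquad \gamma_n=\frac{(n-1)\nu}{n+(n-1)\nu}.$$

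**Theorem 3.1** (Phase transition). *Fix $n\ge2$ and $r\in[1,\infty]$, and let $m\to\infty$.*

*(a) If $r\le3/2$ or $r=\infty$, then $-\log P\asymp\log m$, with or without biases.*

*(b) If $2\le r<\infty$, then $-\log P\asymp m^{(n-1)/(2n-1)}$, with or without biases.*

*(c) If $3/2<r<2$, then $-\log P\asymp m^{\gamma_n}$ without biases. With biases, $cm^{\gamma_n}\le-\log P\le Cm^{\gamma_{n+1}}$.*

*Proof.* Tightness constrains the gradient near the maximizing direction, and the upper bounds on $P$ show that this constraint is unlikely to hold. The lower bounds use the construction of Section 4. The full proof is in Appendix B.1. $\square$

For two inputs and the Euclidean cost, $P=\exp(-\Theta(m^{1/3}))$. The same networks are tight for $\ell_1$ or $\ell_\infty$ with polynomial probability.

The threshold has a simple heuristic explanation. For $1<r\le2$, tightness lets the gradient move by about $L\sigma^{r-1}$ within angle $\sigma$ of a coordinate axis. The $m\sigma$ kinks met there typically move it by $\sqrt{m\sigma}$. With $L\approx\sqrt m$, the two are compatible at small angles exactly when $r\le3/2$.

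The proof also controls near equality.

**Corollary 3.2** (Approximate tightness). *For fixed $n\ge2$ and $3/2<r<\infty$, and all $\delta\in(0,1)$,*
$$\Pr\big(l\ge(1-\delta)L\big)\le C\exp\Big(-c\min\big\{m^{\gamma_n},\ \delta^{-(n-1)\nu/(nq)}\big\}\Big).$$

### 3.2 Growing Input Dimension

**Theorem 3.3** (High dimension). *Let $r=2$ and $2\log m\le n\le m/\log^3m$. There are absolute constants such that for large $m$, with or without biases,*
$$c\,\frac{\sqrt{mn}}{\log^{1/4}m}\le-\log P\le C\sqrt{mn}\,\log^5m .$$

The proof is in Appendix B.2. Almost surely, $f$ is convex or concave only when all $a_i$ have the same sign. Thus for fixed $n\ge2$, or for $r=2$ and $n=\lfloor m^\alpha\rfloor$ with $0<\alpha<1$, a network conditioned to be tight is convex or concave with probability only $2^{-m+o(m)}$.

## 4 Constructing Tight Networks

We aim the worst-case direction along a coordinate axis if $r\le2$, and along the main diagonal if $r>2$. Rotate this direction to $e_1$, which preserves the law of the weights. Rescale the ground norm so that it and its dual $\|\cdot\|_*$ equal one at $e_1$. Then
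$$z_1\le\|z\|_*\le z_1+C|z_\perp|^{q'}/z_1^{q'-1}\qquad\text{when }|z_\perp|\le cz_1. \tag{1}$$
For $r\le2$ this holds because $s\ge q'$. For $r>2$ the dual norm is smooth near the diagonal, and it is linear there if $r=\infty$.

Put $(d,\omega_i,X)=(n,w_i,x)$ without biases, and $(d,\omega_i,X)=(n+1,(w_i,b_i),(x,1))$ with biases. Let $\chi_i=\operatorname{sign}(w_{i1})$, and call neuron $i$ *flipped* at $x$ if $\chi_i\omega_i\cdot X<0$. Away from the kinks,
$$\nabla f(x)=G-T(x),\qquad G=\sum_{\chi_i=1}a_iw_i,\qquad T(x)=\sum_{i\text{ flipped}}a_i\chi_iw_i .$$

**Lemma 4.1** (Completion by one neuron). *There is a constant $A_0$ for which the following holds when $m\ge n$ is large. Suppose that $m-1$ neurons satisfy, for some $1\le M\le\min\{\Lambda,m^2\}$:*

*(i) $|w_{i1}|\ge m^{-3}|w_i|$ for all $i$;*

*(ii) $G_1\ge A_0\Lambda$ and $|G_\perp|\le M$;*

*(iii) at almost every $x$, either $T=0$, or $|T|\le\Lambda$ and $T_1\ge\max\{m^{-4},|T|^{q'}/\Lambda^{q'-1}\}$.*

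*Then one more Gaussian neuron makes the network tight with probability at least $e^{-C(M+n\log m)}$. For $r=2$ all constants are absolute.*

To obtain these conditions we clear a small cone around $e_1$ of kinks and surround $e_1$ with a *wall* of positively weighted neurons. The remaining *bulk* weights receive a small drift, and their fluctuations are confined at each angular scale. The drift is too small to make the network convex.

## 5 Related Work

**Robustness Certificates.** Cranko et al. (2021) bound the slack of the Lipschitz certificate by a measure of nonconvexity. Le et al. (2025) combine the exact Lipschitz constants of Jordan & Dimakis (2020) with recession cones. Chu (2026) replaces linear certificates by concave ones. These results concern a given model. We know of no earlier estimate of $P$ beyond the bound $2^{1-m}$ implicit in the convex case.

**Random Networks.** Geuchen et al. (2025) and Dirksen et al. (2025) determine the typical size of $L$ up to constants for shallow networks. The latter also treat wide deep networks without biases, and they use the comparison of $f$ with $f_0$. Estimates up to constants cannot decide whether $l=L$.

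**Discrepancy and Small Balls.** The gradient of $f$ is a Gaussian-weighted half-space discrepancy. Our use of a positive definite kernel is in the spirit of Alexander (1990), and our use of packing bounds follows Matoušek (1995). The Fourier step in Lemma B.1 is a version of Esseen's method. Here the allowed discrepancy shrinks near a random direction and is proportional to the random constant $L$. Balancing these effects produces $\gamma_n$.

## 6 Conclusions

Exact Wasserstein certificates become rare as the width grows, at a rate governed by the curvature of the threat norm. Three questions remain open: the exponent with biases for $3/2<r<2$, the logarithmic factor in Theorem 3.3, and the rate for deeper networks. Our results concern Gaussian weights, so they do not exclude training procedures that favor tightness.

## A Preliminaries on Gaussian Processes and Norms

Besides Gaussian concentration and comparison, we use the following facts. Here $g$ is a standard Gaussian vector.

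**(A1)** For symmetric convex sets, $\Pr(g\in K\cap K')\ge\Pr(g\in K)\Pr(g\in K')$ (Royen, 2014). Also $\Pr(g\in\bar a+K)\ge e^{-|\bar a|^2/2}\Pr(g\in K)$ (see Li & Shao, 2001).

**(A2)** A class of sets of VC dimension at most $v$ has $L^2$ covering numbers at most $C_v\varepsilon^{-2v}$ for $\varepsilon\le1$, under any probability measure (Haussler, 1995). A centered Gaussian process of diameter at most one with such covering numbers has oscillation at most $\varepsilon$ at cost at most $C'_v\varepsilon^{-2v}$ (Talagrand; see Li & Shao, 2001). Let $y_i\in\mathbb R^n$ and $R=\sum_i|y_i|^2$. Applying these facts coordinatewise with (A1), the event that $S\mapsto\sum_{i\in S}g_iy_i$ has oscillation at most $t$ on the class costs at most $C(1+(R/t^2)^v)$.

**(A3)** For i.i.d. $Z_1,\dots,Z_m$ and a class of VC dimension $v$, the expected supremum over $S$ of the absolute deviation of $\sum_iF(Z_i)\mathbf 1_S(Z_i)$ from its mean is at most $C\sqrt{vm\,\mathbb EF^2}$, with $C$ absolute (van der Vaart & Wellner, 1996, Theorems 2.6.4 and 2.14.1).

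**(A4)** Let $3/2<r<\infty$. If $\|u\|_r=1$, then $\|u+y\|_r+\|u-y\|_r\le2+C\|y\|_r^q$. If $\|z\|_s,\|z'\|_s\le1$, then $\|z+z'\|_s\le2-c\|z-z'\|_s^{q'}$ (Hanner, 1956).

## B Proofs

### B.1 Proof of Theorem 3.1 and Corollary 3.2

We first record that
$$\Pr(l>C\sqrt{mE})\le3e^{-E}\qquad(n\le E\le m). \tag{2}$$
Indeed, the matrix $W$ with rows $w_i$ has $\|W\|\le4\sqrt m$ except with probability $e^{-2m}$. Given $W$, the function $\max_{|u|=1}f_0(u)$ is $\|W\|$-Lipschitz in $a$. By Sudakov–Fernique, its mean is at most $\mathbb E|W^\top a|\le\sqrt n\|W\|$. Concentration gives (2), with $C$ absolute for $r=2$.

By symmetry, at the price of a factor two we may assume that $l=f_0(u)$ with $\|u\|_r=1$. For $1<r<\infty$, let $u^*$ be the vector with $\|u^*\|_s=u^*\cdot u=1$.

**Proof of Upper Bound for $3/2<r<\infty$.** Suppose $l\ge(1-\sigma^q)L$, where $\sigma\le1/3$. Let $x$ be a differentiability point of $f_0$ with $\|x\|_r=1$, within angle $4\sigma$ of $u$. By (A4), $\|2u-x\|_r\le1+C\sigma^q$. For $z=\nabla f_0(x)/L$, homogeneity gives
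$$z\cdot x=f_0(x)/L\ge f_0(2u)/L-\|2u-x\|_r\ge1-C\sigma^q .$$
Likewise $u^*\cdot x\ge1-C\sigma^q$. So $\|z+u^*\|_s\ge2-C\sigma^q$, and (A4) yields $|z-u^*|\le C\sigma^{q-1}$.

Take an angular $\sigma$-net of the sphere. Outside the event in (2), some net point has a cap of radius $3\sigma$ on which the squared oscillation of $\nabla f_0$ is at most $CmE\sigma^{1+\nu}$. Apply Lemma B.1 below with $h=C_1E\sigma^{1+\nu}/n$. Provided $h\le\sigma$, we obtain
$$\Pr\big(l\ge(1-\sigma^q)L\big)\le Ce^{-E}+(C/\sigma)^n e^{-c\min\{m\sigma,N_h\}},\qquad N_h=\Big(1+\frac{\sigma^2}{kh^2}\Big)^{k/2}. \tag{3}$$
The constants are absolute for $r=2$.

Choose $\sigma=\max\{m^{\gamma_n-1},\delta^{1/q}\}$ and $E=\sigma^{-k\nu/n}$. Then $h/\sigma=C\sigma^{\nu/n}$, $N_h\ge cE$ and $m\sigma\ge E$. For small $\sigma$, (3) is at most $Ce^{-cE}$. For other $\sigma$ this bound is trivial. This proves Corollary 3.2, and $\delta\to0$ gives the upper bounds on $P$ in (b) and (c).

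**Proof of Upper Bound for $r\le3/2$ and $r=\infty$.** Suppose $f_0(u)=L$. By (2), we may assume $L\le\sqrt m\log m$. Let $\mathcal U$ consist of the signed coordinate vectors if $r\le3/2$, and of the vertices of the cube if $r=\infty$. We first show that $u$ is within $Cm^{-1/8}$ of $\mathcal U$, outside an event of superpolynomially small probability.

If $r\in\{1,\infty\}$, take the gradient of a cell of $f_0$ whose closure contains $u$. The vector $u$ maximizes this linear functional on the unit ball. Almost surely every $G_S$ with $S\ne\emptyset$ has a unique maximizer, which is a vertex. Hence $u\in\mathcal U$.

Let $1<r\le3/2$, and suppose the second largest coordinate in absolute value has $|u_j|\ge m^{-1/8}$. Round $u$ to a point $p\in m^{-2}\mathbb Z^n$, and let $x$ lie on the segment $[p,p+m^{-3/4}e_j]$. Letting $t\to\infty$ in $f_0(x)\ge tL-L\|tu-x\|_r$ gives $f_0(x)\ge Lu^*\cdot x$. So if $Lz$ is the gradient of a cell whose closure contains $x$,
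$$\sum_i\Big(\frac{|z_i|^s}s+\frac{|x_i|^r}r-z_ix_i\Big)\le\sum_i\Big(\frac{|u_i^*|^s}s+\frac{|x_i|^r}r-u_i^*x_i\Big)\le Cm^{-11/8}.$$
For the last step, the $j$th term is at most $C|u_j|^{r-2}m^{-3/2}$, and the others are at most $C|x_i-u_i|^r$.

All terms on the left are nonnegative. Since $s\ge2$, the $j$th is at least $c|x_j|^{2-r}(z_j-y)^2$, where $y=\operatorname{sign}(x_j)|x_j|^{r-1}$. Thus $|z_j-y|\le Cm^{-5/8}$, and every jump of $\partial_jf_0$ on the segment is smaller than one.

However, another coordinate of $p$ is bounded away from zero. Each neuron therefore crosses the segment with $|a_iw_{ij}|\ge1$ with probability at least $cm^{-3/4}$, and almost surely no two cross at the same point. A union bound over $p$ and $j$ shows that this case has probability at most $Cm^{2n}e^{-cm^{1/4}}$.

Consequently some $v\in\mathcal U$ satisfies, for almost every $x$,
$$\sum_{i:\ (w_i\cdot x)(w_i\cdot v)<0}a_i|w_i\cdot v|=f_0(v)-\nabla f_0(x)\cdot v\ge-t,\qquad t=Cm^{3/8}\log m .$$
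Move $x$ along a fixed half-circle from $v$ to $-v$. Given $W$, the left side runs through the partial sums of a walk with independent symmetric steps. By reflection at the first passage below $-t$, the walk stays at least $-t$ with probability at most
$$\Pr\Big(\Big|\sum_ia_i|w_i\cdot v|\Big|\le t+2\max_i|a_iw_i\cdot v|\Big)\le Cm^{-1/8}\log m .$$
Summing over $\mathcal U$ gives $P\le m^{-c}$.

**Proof of Lower Bound.** We use the notation of Section 4 and set
$$E=m^{\gamma_d},\qquad B=\max\{E,\log m\},\qquad \sigma_0=B/m,\qquad \Lambda=\sqrt{mE}.$$
For large $m$ we have $(E\sigma_0^\nu)^{-(d-1)}=E$. We show that tightness costs at most $CB$. This covers every case except (b) with biases.

Let $\phi$ be the angle between $X$ and $e_1$, and let $\bar\phi=\max\{\phi,\sigma_0\}$. We will arrange that whenever some neuron is flipped,
$$T_1\ge c\Lambda\bar\phi^{\,q},\qquad |T|\le C\Lambda\bar\phi^{\,q-1}. \tag{4}$$
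Since $(q-1)q'=q$, this gives condition (iii) of Lemma 4.1 with a constant multiple of $\Lambda$.

*Wall.* Let $\rho=\sigma_0/(4d)$. For each $j=2,\dots,d$ and each sign, require one neuron to have
$$|\omega-(\rho e_1\pm e_j)|\le\rho/2,\qquad a\in[1,2]\cdot\Lambda\sigma_0^{q-1}.$$
This costs at most $CB$, because $\Lambda^2\sigma_0^{2q-2}=BE\sigma_0^\nu\le B$. If no wall neuron is flipped, then $|X_j|\le\rho X_1+\rho|X|/2$ for all $j\ge2$, which forces $\phi\le\sigma_0$.

*Bulk.* Reserve one neuron for Lemma 4.1. Condition all remaining neurons on $\phi_i:=|w_{i1}|/|\omega_i|>\sigma_0$. Since $\Pr(\phi_i\le t)\le Ct$, this costs at most $CB$. A flipped bulk neuron has $\phi_i\le\phi$, so some wall neuron is then flipped too. For a constant $A$ chosen below, write
$$a_i=\bar a_i+g_i,\qquad \bar a_i=\frac\Lambda m\big(\phi_i^{q-2}+A\chi_i\big).$$
Then $\mathbb E|\bar a|^2\le C_AE\,\mathbb E\phi_i^{\nu-1}\le C_AB$.

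*Mean of the drift.* Let $\bar T$ be the contribution of $\bar a$ to $T$. The sign $\chi_i$ is independent of $\chi_i\omega_i$, so the term containing $A$ has mean zero. Before conditioning,
$$\mathbb E[|w_{i1}|;\ i\text{ flipped}]=(1-\cos\phi)/\sqrt{2\pi},$$
and the excluded event contributes at most $C\sigma_0^2$. Therefore
$$\mathbb E\bar T_1\ge\Lambda\phi^{q-2}[c\phi^2-C\sigma_0^2]_+,\qquad |\mathbb E\bar T|\le C\Lambda\phi^{q-1}.$$
The wall together with $\mathbb E\bar T$ satisfies (4), with constants independent of $A$.

*Fluctuation of the drift.* For $\sigma=2^j\sigma_0\le2\pi$ with $j\ge1$, define
$$Y_\sigma^\alpha(X)=\sum_{i\text{ flipped bulk},\ \phi_i\le\sigma}\alpha_iy_i,\qquad y_i=\chi_i(w_{i1}/\sigma,\ w_{i\perp}).$$
Here $|y_i|\le2|\omega_i|$. Estimate (4) is preserved if, for a small constant $\eta$ independent of $A$,
$$|Y_\sigma^{\bar a}-\mathbb EY_\sigma^{\bar a}|\le\eta\Lambda\sigma^{q-1},\qquad |Y_\sigma^g|\le\eta\Lambda\sigma^{q-1}\qquad\text{on }\{\phi\le\sigma\}, \tag{5}$$
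for all these $\sigma$. We have $\mathbb E[\phi_i^{\nu-1};\phi_i\le\sigma]\le Cj\sigma^\nu$. By (A3), the first condition fails at scale $j$ with probability at most $C_A\sqrt{j/(2^jB)}$. The sum over $j$ tends to zero.

*Noise.* Given the $\omega_i$, the second condition is symmetric and convex in $g$. We compute its cost for a standard Gaussian $g$. The flipped sets include the empty set. They have VC dimension at most $v=d-1$ if $\sigma\le1$, since we may then normalize $X_1=1$, and at most $v=d$ otherwise. As $m\sigma\ge1$, the quantity $R$ in (A2) has $\mathbb ER^v\le C(m\sigma)^v$. The expected total cost is at most
$$C\sum_\sigma\big(1+(E\sigma^\nu)^{-v}\big)\le CB .$$
We also impose $|\sum_{\chi_i=1}g_iw_i|\le1$, at expected cost $C\log m$. By Markov's inequality and (A1), with probability at least $1/2$ over the $\omega_i$, the event that $a-\bar a$ satisfies all these constraints costs at most $C_AB$.

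*Completion.* With probability tending to one, the drift contributes at least $cA\Lambda$ to $G_1$. Its contribution to $G_\perp$ has mean zero and second moment at most $C_AB$. The wall adds a positive amount to $G_1$ and at most $C\sqrt B$ to $|G_\perp|$. Choose $A$ large enough for (ii), with $M=CB$. Condition (i) holds by construction, so Lemma 4.1 gives $P\ge e^{-CB}$.

**Sharp Lower Bound with Biases for $2\le r<\infty$.** Now $q=2$ and $d=n+1$. Repeat the construction with the smaller value $E=B=m^{k/(2k+1)}$, for which $(E\sigma_0)^{-k}=E$. Only the noise constraints at scales $\sigma\le1/E$ become too costly. We relax them by adding neurons that raise the slope far from the origin.

Put $h_\sigma=E\sigma^2$, $h_0=E\sigma_0^2\ge1/m$ and $\Gamma(\tau)=m\tau^{7/8}h_0^{1/8}$. For each $\tau=2^jh_0\le1$ with $j\ge0$, take one neuron out of the bulk and require
$$a\in[\beta_\tau,2\beta_\tau],\qquad |\omega/\beta_\tau-(\tau e_1-4e_d)|\le\tau/2,\qquad \beta_\tau^2=\frac{\Gamma(\tau)}{\Lambda\tau}.$$
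Since $\sum_\tau\beta_\tau^2\le C\sqrt{m/E}\le CE$, this costs at most $CE+C\log^2m$. These neurons satisfy (i) and change $G$ by at most $CE$. Their contribution $U$ to $T$ satisfies $|U|\le3U_1\le CE\le\Lambda$. When $X\propto(1,\xi,t)$ with $|(1,\xi,t)|\le2$, the neuron indexed by $\tau$ is flipped if $\tau<2t$. In that case $U_1\ge\Gamma(\tau)/(2\Lambda)$.

For $\sigma\le1/E$, replace the second condition in (5) by the following two conditions in the coordinates $(\xi,t)$.

- On $[-2\sigma,2\sigma]^k\times\{0\}$, require $|Y_\sigma^g|\le\eta\Lambda\sigma$. The VC dimension is at most $k$, so the expected cost is at most $C(E\sigma)^{-k}$.
- For each $\tau=2^jh_0\in[h_\sigma,4\sigma]$, cover $[-2\sigma,2\sigma]^k\times[0,\tau]$ by $C(\sigma/\tau)^k$ cubes of side $\tau$ contained in it. On each cube, require oscillation at most $\eta\sqrt{\Gamma(\tau)}$.

A hyperplane meets a given cube with probability at most $C\tau$, and $m\tau\ge1$. By (A2) with $v=n$, each cube has expected cost at most $C(\tau/h_0)^{n/8}$. The total expected cost is at most
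$$C\sum_\sigma\sum_{\tau\ge h_\sigma}(\sigma/\tau)^k(\tau/h_0)^{n/8}\le CE\sum_\sigma(\sigma_0/\sigma)^{k-n/4}\le CE .$$

Let $Q^2=\Lambda^2\bar\phi^2+\Lambda U_1$. When a wall neuron is flipped, the noiseless part of $T$ has $\Lambda T_1\ge cQ^2$ and $|T|\le CQ\le C\Lambda$. If $\sigma/2<\phi\le\sigma\le1/E$, take the least admissible $\tau\ge t$. Either $\tau=h_\sigma$ and $\Gamma(\tau)\le\Lambda^2\sigma^2$, or $\tau<2t$ and $\Gamma(\tau)\le2\Lambda U_1$. In both cases $|Y_\sigma^g|\le C\eta Q$, and (5) gives the same bound at larger scales.

The noise thus changes $\Lambda T_1$ by at most $C\eta Q^2$ and $|T|$ by at most $C\eta Q$. Condition (iii) follows, with a constant multiple of $\Lambda$. When no wall neuron is flipped, $T=U$, which also satisfies (iii). Lemma 4.1 gives $P\ge e^{-CE}$. $\square$

### B.2 Proof of Theorem 3.3

All constants here are absolute, and $\lambda=\log m$.

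**Proof of Upper Bound.** In (3), take $E=c_1\sqrt{mn}\,\lambda^{-1/4}$ and $\sigma=E/m$. For small $c_1$ we have $\sigma/h\ge3\sqrt\lambda$. Since $k\ge\lambda$, this gives $N_h\ge10^{\lambda/2}\ge m$. Also $n\log(C/\sigma)=o(E)$. Hence $P\le Ce^{-cE}$.

**Proof of Lower Bound.** Let $E=\lambda^2\sqrt{mn}$, $\sigma_0=E/m$, $\mu=\sqrt{E/m}$ and $\Lambda=\mu m$. If $\lambda^3E>m$, the bound $P\ge2^{1-m}$ suffices, so assume the opposite.

Write $\chi_i\omega_i=(p_i,v_i)$. Define a new law $\mathbb Q$ on $m-1$ independent neurons, leaving the $v_i$ standard Gaussian and independent of everything else.

- *Wall.* For each $\tau=2^{-j}\sigma_0\ge m^{-2}$ with $j\ge0$, condition $\lceil E\rceil$ neurons on $p_i\in(\tau/2,\tau]$ and $a_i\in[1,2]\cdot\Lambda\tau/E$. Put $\bar a_i=a_i$.
- *Bulk.* Condition the others on $p_i>\sigma_0$. Put $\bar a_i=\mu$ and $a_i=\mu+g_i$ with $g_i$ standard Gaussian. Give $\chi_i$ the conditional mean $\frac12\lambda^{3/2}\mu\operatorname{sign}(a_i)$.

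The relative entropy of $\mathbb Q$ with respect to the Gaussian law is at most $C\lambda^3E$. Any event of $\mathbb Q$-probability at least $1/2$ therefore costs at most $C\lambda^3E$. We verify the hypotheses of Lemma 4.1 with $C\lambda\Lambda$ in place of $\Lambda$ and $M=C\sqrt{mn}$. Each of the finitely many uniform estimates below holds with $\mathbb Q$-probability as close to one as desired, for suitable constants and large $m$.

We have $\max_i|\omega_i|\le\sqrt m$, which gives (i). Chebyshev's inequality gives $G_1\ge c\lambda^{3/2}\Lambda$ and $|G_\perp|\le C\sqrt{mn}$, which gives (ii).

*Drift.* Let $\bar T$ be the contribution of $\bar a$. The numbers $c_i=\bar a_i/p_i$ satisfy $\max_i c_i\le4\Lambda/E$ and $\sum_i c_i\le C\lambda\Lambda$. Chevet's inequality gives
$$\Big\|\sum_ic_iv_iv_i^\top\Big\|\le C\Big(\sum_ic_i+n\max_ic_i\Big)\le C\lambda\Lambda .$$
Also $\bar T_1\le\sum_i\bar a_ip_i\le C\Lambda$. By Cauchy–Schwarz, $|\bar T|^2\le C\lambda\Lambda\bar T_1$. Each flipped neuron adds at least $2m^{-4}$ to $\bar T_1$. This proves (iii) when no bulk neuron is flipped.

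Suppose now that the set $S$ of flipped bulk neurons has size $j\ge1$. Let $\sigma=|X_\perp|/X_1$ if $X_1>|X_\perp|$, and $\sigma=1$ otherwise. Then $\sigma\ge m^{-3/2}$. Choose $\tau\in2^{\mathbb Z}\sigma_0$ with $\sigma/2<\tau\le\sigma$.

The group of neurons with $p_i\in(\tau/2,\tau]$ has at least $cE$ members. Their values $\bar a_ip_i$ are comparable and sum to at least $c\Lambda\tau^2$. Every member with $v_i\cdot X_\perp<-|X_\perp|$ is flipped. Since $n/E\le\lambda^{-7}$, (A3) shows that these form a fixed fraction of the group, uniformly in $X$ and over the $O(\lambda)$ groups. Hence $\bar T_1\ge c\Lambda\sigma^2$.

*Noise.* Let $V_S$ have rows $v_i$, $i\in S$. A union bound over all subsets gives $\|V_S\|^2\le C(n+j\lambda)$. We also have
$$c\,j\max\{j,E\}^2/m^2\le\sum_{i\in S}p_i^2\le C\sigma^2(n+j\lambda).$$
The left inequality holds because bulk neurons have $p_i>\sigma_0$, and at most $Cmt$ of them have $p_i\le t$, for every $t$. The right one follows from the flipping condition if $\sigma<1$, and from $\max_i p_i^2\le C\lambda$ if $\sigma=1$. Considering $j\lambda\le n$ and $j\lambda>n$ separately gives $j\le C\lambda m^2\sigma^2/E$.

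Given the $\omega_i$ up to sign, there are at most $m^{C\min\{j,n\}}$ flipped sets of size $j$, and $V_S$ has rank at most $\min\{j,n\}$. Gaussian concentration and a union bound show that $Z=T-\bar T$ satisfies
$$|Z_\perp|^2+Z_1^2/\sigma^2\le C\lambda\min\{j,n\}(n+j\lambda)\le C\lambda^2nj\le C\Lambda^2\sigma^2/\lambda .$$
For large $m$, therefore, $|Z_1|\le\bar T_1/2$ and $|Z|^2\le\Lambda\bar T_1$. This proves (iii), and Lemma 4.1 gives $P\ge e^{-C\lambda^3E}$. $\square$

### B.3 Technical Proofs

**Proof of Lemma 4.1.** Require the last neuron to have $a\in[\sqrt M,\sqrt M+1]$ and $|aw-(M,-G_\perp)|\le m^{-4}$, with any bias. This costs at most $C(M+n\log m)$. The new neuron satisfies (i), increases $G_1$ and makes $|G_\perp|\le m^{-4}$.

When flipped, it adds to $T$ a vector of length at most $2M$ whose first coordinate is at least $M/2$. So every nonzero $T$ now satisfies $|T|\le3\Lambda$, $T_1\ge m^{-4}$ and $|T|^{q'}\le C\Lambda^{q'-1}T_1$. For large $A_0$, (1) gives
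$$\|G-T\|_*\le G_1-T_1+CT_1/A_0\le G_1\le\|G\|_* .$$
Thus $L\le\|G\|_*$.

Let $u$ have ground norm one and satisfy $u\cdot G=\|G\|_*$. For $y\perp e_1$ with $|y|=m^{-4}$, (1) gives $u\cdot y\le\|G+y\|_*-G_1\le Cm^{-8}$. Hence $|u_\perp|\le Cm^{-4}$ and $u_1\ge1/2$. By (i), each $w_i\cdot u$ has sign $\chi_i$. Therefore $l\ge f_0(u)=G\cdot u\ge L$. $\square$

**Lemma B.1** (The gradient cannot be flat). *Let $0<h\le\sigma\le1/3$. Let $\mathrm{osc}$ be the Euclidean diameter of the set of gradients of $f_0$ within angle $3\sigma$ of a fixed direction. With $N_h$ as in (3) and absolute constants,*
$$\Pr(\mathrm{osc}^2\le c_0mnh)\le C\exp(-c\min\{m\sigma,N_h\}).$$

*Proof.* Take the direction to be $e_1$. Draw $\xi\sim N(0,\sigma^2I_k/k)$ and an independent uniform unit vector $\vartheta\in\mathbb R^k$. Let $\varpi$ be the law of the pair $x=(1,\xi)$, $y=(1,\xi+h\vartheta)$, restricted to $|\xi|\le2\sigma$. Its mass is at least $3/4$. In $L^2(\varpi)$ define
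$$D_w(x,y)=\mathbf 1_{\{w\cdot x>0\}}-\mathbf 1_{\{w\cdot y>0\}},\qquad \Sigma=\mathbb E\,D_w\otimes D_w .$$
Bounding the density of $w_\perp\cdot\xi$ gives $\|D_w\|^2\le h/\sigma$. The angle between $x$ and $y$ is at most $h$, so $\operatorname{tr}\Sigma\le h$.

If $t$ is the cosine of the angle between $x$ and $x'$, then
$$\Pr(w\cdot x>0,\ w\cdot x'>0)=\frac14+\frac{\arcsin t}{2\pi}=\frac14+\sum_{j\ge0}c_jt^{2j+1},\qquad c_j\asymp(j+1)^{-3/2}.$$
Each term is a positive semidefinite kernel. Keep only $\kappa(t)=\sum_{j\ge h^{-2}}c_jt^{2j+1}$, and take differences in both arguments as in $\Sigma$. This defines an operator $\Sigma'$ with $0\preceq\Sigma'\preceq\Sigma$.

We have $\kappa(1)\asymp h$. For $|\xi|,|\xi'|\le1$, the cosine satisfies $t\ge0$ and $t^2\le1-|\xi-\xi'|^2/4$. Hence
$$0\le\kappa(t)\le\kappa(1)e^{-|\xi-\xi'|^2/(4h^2)} .$$
It follows that $\operatorname{tr}\Sigma'\ge ch$. Since $\sup_z\mathbb Ee^{-|\xi-z|^2/(2h^2)}=1/N_h$, it also follows that $\|\Sigma'\|_{\rm HS}\le Ch/\sqrt{N_h}$.

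For small $c_1$, any subspace of dimension $\lfloor c_1N_h\rfloor$ therefore carries at most half the trace of $\Sigma'$. Discard that many leading eigenvalues of $\Sigma$. The rest sum to at least $ch$, and each is at most $Ch/N_h$. Let $\Pi$ project onto finitely many of their eigenvectors, retaining at least half of this sum. The vector $V=(w/|w|)\otimes\Pi D_w$ is independent of $|w|$ and satisfies
$$\|V\|^2\le h/\sigma,\qquad \mathbb E\|V\|^2\ge ch,\qquad \mathbb E\langle V,F\rangle^2\le\frac{Ch}{N_h}\|F\|^2 .$$
The last bound uses Cauchy–Schwarz in the first tensor factor.

The vector $Z=\sum_ia_i|w_i|V_i$ is a projection of the function $\nabla f_0(x)-\nabla f_0(y)$, so $\|Z\|\le\mathrm{osc}$. Put $M=\min\{m\sigma,N_h\}$ and $\beta=M/(mnh)$. For an independent standard Gaussian $g$ in the space containing $V$,
$$\mathbb Ee^{-\beta\|Z\|^2/2}=\mathbb E_g\Big(\mathbb E_we^{-\beta|w|^2\langle g,V\rangle^2/2}\Big)^m\le\mathbb E_ge^{-cm\psi(g)^2},$$
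where $\psi(g)^2=\mathbb E_w\min\{\beta n\langle g,V\rangle^2,1\}$.

Since $\beta n\|V\|^2\le1$, we have $\mathbb E\psi^2\ge cM/m$. The squared Lipschitz constant of $\psi$ is at most $CM/(mN_h)$. By Gaussian concentration, $\psi^2\ge cM/m$ except with probability $Ce^{-cN_h}$. Hence $\mathbb Ee^{-\beta\|Z\|^2/2}\le Ce^{-cM}$. Markov's inequality gives
$$\Pr(\|Z\|^2\le c_0mnh)\le Ce^{c_0M/2-cM},$$
and a small $c_0$ completes the proof. $\square$
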